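# A short proof of asymptotic normality for double regression with post-stratification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey analysts often need to adjust for more interactions than their sample can balance exactly. Double regression with post-stratification (DRP) balances these interactions approximately and uses an outcome model to correct what remains. In this paper, we give a short, elementary proof of the theorem of Ben-Michael, Feller, and Hartman that DRP is asymptotically linear and normal as the number of cells grows. We compare the calibration weights with post-stratification weights, which are out of balance only in cells without respondents. Two second-moment calculations then replace the original covering argument, and give a smaller remainder under weaker assumptions. We also correct a misprinted limit on the weights, and show that the stated rates cannot be obtained from feasibility of the inverse propensity weights alone.

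## 1 Introduction

Whether someone answers a poll can depend on education, race, and region in combination. Post-stratification adjusts for every such combination, but it needs a respondent in every cell. Ben-Michael, Feller, and Hartman (2021; hereafter BFH) address this with multilevel calibration weights and a bias-corrected estimator, DRP. Their Theorem 1 underpins inference for DRP: it states that the estimator behaves like an oracle that knows both the response probabilities and the cell means.

The main task in proving this is to bound the imbalance that the weights leave behind. BFH compare it with the imbalance of the true inverse propensity weights, which they control by a sub-Gaussian covering argument. We compare it instead with the imbalance from *post-stratifying wherever possible*. Large cells are rarely empty, and small cells matter little when they are. The required bound therefore reduces to the inequality $x^2e^{-x}\le 1$ for $x\ge0$.

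Our argument draws on two literatures. First, bounding optimized weights through a feasible competitor is standard for balancing estimators, with inverse propensity weights as the usual competitor (Athey et al., 2018; Hirshberg and Wager, 2021). Ben-Michael, Feller, Hirshberg, and Zubizarreta (2021, §6.1) review this technique and its limits. Second, empty-cell probabilities are a familiar tool for studying post-stratification itself (Miratrix et al., 2013). Closest to our calculation are Propositions 2 and 3 of Zeng et al. (2024). We keep the error decomposition, the condition-number inequality, and the conditional variance step from BFH, and derive each again. Our contribution is the choice of competitor and the shorter proof that it allows.

Section 2 sets up the problem and reviews the original theorem. Section 3 states our version and checks that it implies the original. Section 4 compares the two arguments and treats other limits on the weights. Proofs are in Appendix A, where the proof of the theorem comes first and is independent of the rest.

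## 2 Background and setup

### 2.1 Notation and estimands

Consider a sequence of finite populations of size $N\to\infty$. Unit $i$ has a fixed outcome $Y_i$, a fixed cell $S_i\in\{1,\dots,J\}$, and a random response indicator $R_i$ with mean $\pi_i$. Cell $s$ contains $N_s$ units and $n_s$ respondents, and we write $n=(n_1,\dots,n_J)$. Let $\mu_s$ and $\pi(s)$ be the population averages of $Y_i$ and $\pi_i$ in cell $s$. The estimand is $\mu=N^{-1}\sum_sN_s\mu_s$.

Define the residuals $\varepsilon_i=Y_i-\mu_{S_i}$. Let $\bar Y_s$ and $\bar\varepsilon_s$ be respondent averages in cell $s$, taken to be zero when $n_s=0$. An outcome model, possibly fit to the same data, gives estimates $\hat\mu_s$. Cells with $N_s=0$ contribute nothing, and there we set $\pi(s)=1$ and $\mu_s=\hat\mu_s=0$.

**Assumption 1** (Missing at random within cells). $\mathbb E[\bar\varepsilon_s\mid n_s]=0$ for every $s$.

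**Assumption 2** (Independence and overlap). The $R_i$ are independent, and $\pi(s)\ge\pi^*>0$ for every $s$.

Both $J$ and $\pi^*$ may change with $N$. We measure model error and noise by
$$
\rho^2=\sum_s(\hat\mu_s-\mu_s)^2,\qquad \sigma^2=\max_s\operatorname{Var}(\bar\varepsilon_s\mid n_s).
$$
The oracle's error and its variance are
$$
T_N=\frac1N\sum_{i=1}^N\frac{R_i}{\pi(S_i)}\varepsilon_i,\qquad
V_N=\frac1{N^2}\sum_{i=1}^N\frac{\pi_i(1-\pi_i)}{\pi(S_i)^2}\varepsilon_i^2 .
$$
Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm.

### 2.2 Review: Multilevel calibration and DRP

Let $D$ be the invertible $J\times J$ matrix whose rows encode the margins and interactions of the cells, and let $\kappa=\|D\|\|D^{-1}\|$. Cell weights $\gamma$ leave the *imbalance* $B(\gamma)$, with entries $B_s(\gamma)=n_s\gamma(s)-N_s$. The asymptotic theory in BFH concerns weights $\hat\gamma$ that solve
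$$
\min_\gamma\ \|D'B(\gamma)\|^2\quad\text{subject to}\quad L\le\gamma(s)\le U\ \text{ for all } s, \tag{1}
$$
and the estimator
$$
\hat\mu^{\rm drp}=\frac1N\sum_s\Big\{N_s\hat\mu_s+n_s\hat\gamma(s)(\bar Y_s-\hat\mu_s)\Big\}. \tag{2}
$$
In terms of $B$, Problem (1) minimizes a positive definite quadratic over a closed box determined by $n$. Hence $B(\hat\gamma)$ exists, is unique, and is a function of $n$.

Beyond Assumptions 1 and 2, Theorem 1 of BFH has the following hypotheses. (All references to BFH are to the arXiv version.)

- **(H1)** $\kappa^2J/(\pi^*N)^\alpha$ converges to a constant for some $0\le\alpha<1$.
- **(H2)** $\rho^2$ and $\sigma^2$ are $o_p\big((\pi^*N)^{-\alpha/2}\big)$.
- **(H3)** $\pi^{*2}N\to\infty$, and $\sum_i\varepsilon_i^2<\infty$ for each $N$.
- **(H4)** $Z/\sqrt V=o_p(1)$ whenever $Z=o_p\big(1/(\pi^*\sqrt N)\big)$, where $V=N^{-2}\sum_i\pi_i(1-\pi_i)\varepsilon_i^2/\pi(S_i)$.

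It concludes that
$$
\hat\mu^{\rm drp}-\mu=T_N+o_p\!\left(\frac1{\pi^*\sqrt N}\right), \tag{3}
$$
and that $(\hat\mu^{\rm drp}-\mu)/\sqrt{V_N}\Rightarrow N(0,1)$ whenever $T_N/\sqrt{V_N}\Rightarrow N(0,1)$.

One correction is necessary. The appendix of BFH prints the limits in (1) as $0\le\gamma(s)\le1$, yet treats the weights $1/\pi(s)\ge1$ as feasible. With $U=1$ the theorem is false (Proposition 2 below). We read the limits as $L=0$ and $U=\infty$, the choice BFH make in their dual analysis and their application. Our theorem also covers the readings in which the printed bound applies to $\gamma(s)/N$ or to $1/\gamma(s)$.

## 3 Post-stratification as a benchmark

### 3.1 Estimation error

Write $b=B(\hat\gamma)$ for the imbalance of the calibration weights, and $a=B(1/\pi)$ for that of the inverse propensity weights. Substitute $\bar Y_s=\mu_s+\bar\varepsilon_s$ into (2) for the cells with respondents, and subtract $NT_N=\sum_sn_s\bar\varepsilon_s/\pi(s)$. This gives
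$$
N(\hat\mu^{\rm drp}-\mu-T_N)=\underbrace{\sum_sb_s(\mu_s-\hat\mu_s)}_{\text{model error}}+\underbrace{\sum_s(b_s-a_s)\bar\varepsilon_s}_{\text{noise}}. \tag{4}
$$
We therefore need only the sizes of $a$ and $b$. The first is a variance calculation, and the second comes from the comparison with post-stratification.

### 3.2 Asymptotic linearity and normality

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $L\le1$ and $N\le U\le\infty$. If $\kappa^2J=O(\pi^*N)$ and $\rho+\sigma=o_p(1)$, then
$$
\hat\mu^{\rm drp}-\mu=T_N+o_p\!\left(\frac1{\sqrt{\pi^*N}}\right).
$$
If in addition $\liminf\pi^*NV_N>0$ and $T_N/\sqrt{V_N}\Rightarrow N(0,1)$, then
$$
\frac{\hat\mu^{\rm drp}-\mu}{\sqrt{V_N}}\Rightarrow N(0,1).
$$

This contains the theorem of BFH. By (H3), $\pi^*N\to\infty$, so (H1) gives $\kappa^2J=O(\pi^*N)$ and (H2) gives $\rho+\sigma=o_p(1)$. Our expansion implies (3) because $\pi^*\le1$. Next, (H4) forces $\liminf\pi^{*2}NV>0$: if this quantity tended to zero along a subsequence, then taking $Z=\sqrt V$ there and $Z=0$ elsewhere would violate (H4). Since $V_N\ge V$, it follows that $\liminf\pi^*NV_N>0$.

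Theorem 1 is also stronger. It allows the endpoint $\alpha=1$, it requires no rate for $\rho$ or $\sigma$, and its remainder is smaller by the factor $\sqrt{\pi^*}$.

## 4 Comparison to the inverse propensity benchmark

The proof in BFH passes through four lemmas and rests on the bound $\|b\|=O_p(\kappa\sqrt{JN}/\pi^*)$. Post-stratification gives
$$
\|b\|=O_p(\kappa\sqrt J/\pi^*),
$$
which is smaller by a factor of $\sqrt N$. With this much room, there are no powers of $\alpha$ to track.

The choice of benchmark also affects what can be proved. Lemmas 3 and 4 of BFH use the rate in (H2) for $\rho$ and $\sigma$, although the theorem assumes it only for their squares. To see whether this matters, we consider tighter limits on the weights.

**Proposition 1.** Theorem 1 remains true if its condition on $L$ and $U$ is replaced by either of the following:

1. $L\le1$ and $U\ge(1+\delta)/\pi^*$ for some fixed $\delta>0$.
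2. $L\le1/\pi(s)\le U$ for all $s$, and $\kappa(\rho+\sigma)=o_p(1)$.

By the first part, trimming the weights slightly above $1/\pi^*$ costs nothing asymptotically. The second part covers every case that the original argument reaches, since (H1) and $\rho+\sigma=o_p((\pi^*N)^{-\alpha/2})$ imply $\kappa(\rho+\sigma)=o_p(1)$. Some restriction of this kind is needed.

**Proposition 2.** Let $L=0$. For each of the limits $U=1$ and $U=1/\pi^*$, there are populations and outcome models for which Assumptions 1 and 2 and (H1)–(H4) hold, but (3) fails.

Feasibility of the inverse propensity weights is therefore not enough to give the theorem at its stated rates, however sharply their imbalance is bounded.

## 5 Discussion

Calibration weights are chosen after the respondent counts are observed, so they can cancel the sampling fluctuation in those counts. Inverse propensity weights leave that fluctuation in place. Post-stratification cancels it in every non-empty cell, which makes it both the sharper benchmark and the easier one to analyze.

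Two limitations carry over from the original theorem. First, the result concerns the unregularized problem (1), whereas applications usually add a variance penalty. Second, it transfers a central limit theorem from $T_N$ to DRP, so normality of this sum of independent variables must be checked for the populations at hand.

## References

Athey, S., G. W. Imbens, and S. Wager (2018). Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B* 80(4), 597–623.

Ben-Michael, E., A. Feller, and E. Hartman (2021). Multilevel calibration weighting for survey data. arXiv:2102.09052. A later version appeared in *Political Analysis* (online 2023).

Ben-Michael, E., A. Feller, D. A. Hirshberg, and J. R. Zubizarreta (2021). The balancing act in causal inference. arXiv:2110.14831.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49(6), 3206–3227.

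Miratrix, L. W., J. S. Sekhon, and B. Yu (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. *Journal of the Royal Statistical Society, Series B* 75(2), 369–396.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## A Proofs and derivations

**Proof of Theorem 1.** For any feasible $\gamma$, optimality of $\hat\gamma$ gives
$$
\|b\|\le\|D^{-1}\|\,\|D'b\|\le\|D^{-1}\|\,\|D'B(\gamma)\|\le\kappa\|B(\gamma)\|. \tag{5}
$$
Take $\gamma(s)=N_s/n_s$ if $n_s>0$, and $\gamma(s)=1$ otherwise. These weights lie in $[1,N]$, and $B_s(\gamma)=-N_s\mathbf 1\{n_s=0\}$. Since $P(n_s=0)=\prod_{S_i=s}(1-\pi_i)\le e^{-\pi^*N_s}$ and $x^2e^{-x}\le1$ for $x\ge0$,
$$
\mathbb E\|b\|^2\le\kappa^2\sum_sN_s^2e^{-\pi^*N_s}\le\frac{\kappa^2J}{\pi^{*2}}=O\!\left(\frac N{\pi^*}\right). \tag{6}
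$$
Since $\operatorname{Var}(n_s)\le\mathbb En_s=N_s\pi(s)$, we also have
$$
\mathbb E\|a\|^2=\sum_s\frac{\operatorname{Var}(n_s)}{\pi(s)^2}\le\frac N{\pi^*}. \tag{7}
$$

Given $n$, the vectors $a$ and $b$ are fixed. The $\bar\varepsilon_s$ are conditionally independent because the cells are disjoint, and are centered by Assumption 1. So the noise term in (4) has conditional second moment at most $\sigma^2\|b-a\|^2$. Applying Chebyshev's inequality conditionally to this term, and Cauchy–Schwarz to the other,
$$
N|\hat\mu^{\rm drp}-\mu-T_N|\le\rho\|b\|+O_p\big(\sigma\|b-a\|\big). \tag{8}
$$
By (6), (7), and $\rho+\sigma=o_p(1)$, the right side is $o_p(\sqrt{N/\pi^*})$. Dividing by $N$ gives the expansion. If $\liminf\pi^*NV_N>0$, the remainder is $o_p(\sqrt{V_N})$, and Slutsky's theorem gives normality. ∎

The remaining proofs concern Section 4 only. They use the fact that (5), (7), and (8) hold for all limits $L\le U$.

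**Proof of Proposition 1.** For part 1, trim the weights used above at $U$. The trimmed weights are feasible and satisfy $|B_s(\gamma)|\le N_s\mathbf 1\{n_s\le N_s/U\}$. Fix $t>0$ small enough that $c=1-e^{-t}-t/(1+\delta)>0$. By Markov's inequality,
$$
P(n_s\le N_s/U)\le e^{tN_s/U}\prod_{S_i=s}\big\{1-\pi_i(1-e^{-t})\big\}\le e^{-c\pi^*N_s}.
$$
Thus $\mathbb E\|b\|^2\le\kappa^2J/(c\pi^*)^2$, which can replace (6).

For part 2, take $\gamma=1/\pi$ in (5) to get $\|b\|\le\kappa\|a\|$. By (7) and $\kappa\ge1$, the right side of (8) is $O_p\big(\kappa(\rho+\sigma)\sqrt{N/\pi^*}\big)=o_p(\sqrt{N/\pi^*})$. ∎

**Proof of Proposition 2.** Both examples have a distinguished cell $*$, whose size is even and of order $N$. In this cell $\pi_i=1/2$, and the outcomes are split evenly between $+1$ and $-1$. In all other cells $\pi_i=1$ and $Y_i=0$. Responses are independent. Then $\pi^*=1/2$, every $\mu_s=0$, and $V\asymp1/N$. Given $n_*$, the respondents in cell $*$ are a simple random sample, so $\sigma^2=O_p(1/N)$. Assumptions 1 and 2, (H3), (H4), and the condition on $\sigma$ in (H2) all hold.

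*The limit $U=1$.* Let $*$ be the only cell, with $D=(1)$ and $\hat\mu_*=0$. Then (H1) and (H2) hold with $\alpha=0$. Whenever anyone responds we have $\hat\gamma=1$, so $\hat\mu^{\rm drp}-\mu=T_N/2$. Since $\sqrt N\,T_N\Rightarrow N(0,1)$, (3) fails.

*The limit $U=1/\pi^*=2$.* Take $d=2k+1$ binary covariates, with $k\to\infty$. Index cells and interactions by subsets of $\{1,\dots,d\}$, and use the usual coding $D_{su}=\mathbf 1\{u\subseteq s\}$. This matrix is the $d$-fold Kronecker power of $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Hence $J=2^d$ and $\kappa=\varphi^{2d}$, where $\varphi=(1+\sqrt5)/2$.

Let $M=\lceil\kappa^4J\rceil$. Put $JM/2$ units in the cell $*=\{1,\dots,d\}$, put $M$ units in each of the $J/2$ cells with $|s|\le k$, and put one unit in every other cell. Then $N\sim\kappa^4J^2$, so (H1) holds with $\alpha=1/2$. Let $C=\binom{2k}k\ge2^{d-1}/d$. Set $\hat\mu_\emptyset=1/C$, and $\hat\mu_s=0$ otherwise. Because $\sqrt2\varphi^2<4$, (H2) follows from
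$$
\rho^2\le4d^2\,4^{-d},\qquad(\pi^*N)^{-1/4}\asymp(\sqrt2\varphi^2)^{-d}.
$$

The vector $a$ vanishes outside cell $*$. By the central limit theorem, the event $-2\sqrt N\le a_*\le-\sqrt N$ has a positive limiting probability. Work on this event, with $k$ large. The upper limit forces $b_*\le a_*\le-\sqrt N$, while (5) gives $\|b\|\le2\kappa\sqrt N<M$.

For $|s|\le k$, the coordinate $b_s$ is therefore interior to its feasible range $[-M,M]$, and its first-order condition is $\sum_{u\subseteq s}(D'b)_u=0$. By induction on $|u|$, we get $(D'b)_u=\sum_{s\supseteq u}b_s=0$ for all $|u|\le k$. The identity $\sum_{j=0}^k(-1)^j\binom rj=(-1)^k\binom{r-1}k$ for $r\ge1$ now gives
$$
0=\sum_{|u|\le k}(-1)^{|u|}\sum_{s\supseteq u}b_s=b_\emptyset+(-1)^k\sum_{|s|>k}\binom{|s|-1}k b_s .
$$
In the last sum, $b_*$ has coefficient $C$. Every other term has coefficient at most $C$ and $|b_s|\le1$. So the model error term in (4) has magnitude
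$$
|b_\emptyset|/C\ge\sqrt N-J=(1-o(1))\sqrt N .
$$
Unconditionally, the noise term is $O_p\big(\sigma(1+\kappa)\|a\|\big)=O_p(\kappa)=o_p(\sqrt N)$. Hence $|\hat\mu^{\rm drp}-\mu-T_N|\ge1/(2\sqrt N)$ with probability bounded away from zero, and (3) fails. ∎
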